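# A Short Proof of Linear Convergence for the Evolving Gradient Resampling Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evolving gradient resampling method of Byrd, Nocedal, Oztoprak and Solntsev minimizes an expected risk using a growing table of sample gradients, part of which is refreshed at each iteration. We give a short proof of their theorem that the expected distance to the solution converges to zero R-linearly. Sorting the stored gradients by age yields one scalar inequality for this distance, and the theorem follows by induction, with no Lyapunov function or eigenvalue analysis. The proof uses the original assumptions, allows a larger range of steplengths and recovers the original rate. It also accounts for the dependence of the iterates on the samples, which the original argument passes over.

## 1 Introduction

Noise forces the stochastic gradient method [14] to shorten its steps, and therefore to converge sublinearly. On strongly convex problems there are two standard ways to regain a linear rate. Dynamic sampling methods [3, 8] draw ever larger batches, while aggregated gradient methods such as SAG [12] and SAGA [6] reuse stored gradients of a fixed finite sum. Byrd, Nocedal, Oztoprak and Solntsev [4] merged the two in their evolving gradient resampling (EGR) method for the problem

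$$\min_{x\in\mathbb R^n} F(x)=\mathbf E[f(x;\xi)]. \tag{1.1}$$

Suppose that $F$ is $\mu$-strongly convex with minimizer $x_*$ and that the gradients are $L$-Lipschitz. Suppose also that each iteration refreshes a fraction $\eta$ of the table of stored gradients and enlarges the table by the same fraction. The main result of [4], Theorem 3, states that $\mathbf E\|x_k-x_*\|$ then tends to zero R-linearly. The steplength used there is

$$\alpha=\min\left\{\beta\,\frac{2\eta}{1-\eta}\,\frac{\mu}{L(\mu+L)},\ \frac1L\right\},\qquad \beta\in(0,1). \tag{1.2}$$

The proof in [4], the only one we know of, derives coupled recursions for three sequences. It bounds the spectrum of the resulting $3\times 3$ matrix separately for the two branches of (1.2), and then diagonalizes the matrix to construct a norm in which it contracts.

In this paper we work with the single sequence $\mathbf E\|x_k-x_*\|$. The ages of the stored gradients are asymptotically geometric, with mean $(1-\eta)/(2\eta)$, and how long a gradient stays in the table is independent of the point at which it was computed. These facts give a closed inequality for the sequence. It implies linear convergence whenever $\alpha\le 2/(\mu+L)$ and

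$$\alpha L^2\times(\text{mean age})<\mu .$$

Every steplength (1.2) meets both conditions.

We also supply a missing step. The sampling error bound (3.15) of [4] is proved at a fixed point $x$, but is then applied at an iterate computed from some of the same samples. Our Lemma 1 gives a bound that is valid at the iterates.

Section 2 recalls the method and discusses related analyses. Section 3 contains the proof, and Section 4 has some closing comments.

*Notation.* The norm is Euclidean, $F^*=F(x_*)$, and $\mathbf E$ is the expectation over all random choices. Constants, including those implied by $O(\cdot)$, do not depend on the iteration indices or on the dimension $n$.

## 2 The Evolving Gradient Resampling (EGR) Method

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and write $f^i=f(\cdot\,;\xi_i)$. When iteration $k$ begins, the table holds one gradient for each index in $T_k=\{1,\dots,t_k\}$. The iteration recomputes $s_k$ of them and adds $u_k$ new ones. The version analyzed in [4], given by formula (2.8) there, steps along the average of the table.

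> **Algorithm 1** (EGR, SAG version)
>
> Input: a point $x_0$, a steplength $\alpha>0$, and sequences $\{s_k\},\{u_k\}$ of nonnegative integers with $u_0\ge1$ and $s_k\le t_k$, where $t_0=0$ and $t_{k+1}=t_k+u_k$.
>
> For $k=0,1,2,\dots$
>
> 1. Draw a uniformly random set $S_k\subseteq T_k$ of size $s_k$, independently of the samples and of the earlier sets.
> 2. Put $\phi_k^i=\phi_{k-1}^i$ for $i\in T_k\setminus S_k$, and $\phi^i_k=x_k$ for all other $i\in T_{k+1}$.
> 3. Put $\displaystyle y_k=\frac1{t_{k+1}}\sum_{i\in T_{k+1}}\nabla f^i(\phi_k^i)$ and $x_{k+1}=x_k-\alpha y_k$.

Apart from [4], the analysis closest to ours is that of Gürbüzbalaban, Ozdaglar and Parrilo [9] for finite sums with bounded deterministic delays. They bound the gradient error by past steps and those steps by past distances to the solution, and they finish with an induction lemma of Feyzmahdavian, Aytekin and Johansson [7]. Our Lemma 2 and Theorem 3 follow this plan, with the exact distribution of the delays in place of their maximum. From [4] we keep the use of unsquared norms and the separation of the sampling error from the error due to old gradients.

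Zhu, Heath and Mitra [15] recently gave a short analysis of SAG and SAGA, based on a concentration bound for the delays and a Lyapunov function. It concerns a fixed finite sum and gives bounds in high probability. Variants of SAGA on growing samples are studied in [5, 11].

Lemma 1 adapts three familiar devices: going back a fixed number of iterations to gain independence [1, Section 4.4], comparing a noisy trajectory with a noiseless one over a bounded window [2, Chapter 2], and rerunning an algorithm on modified data, as in stability analysis [10].

## 3 Convergence Analysis

We use the hypotheses of [4], with the same numbering.

**Assumptions**

**A.1.** Both $s_k$ and $u_k$ are asymptotic to $c(1+\eta)^k$, for some $c>0$ and $\eta\in(0,1)$.

**A.2.** The gradient of $F$ is $L$-Lipschitz, and so is that of each $f^i$, almost surely.

**A.3.** $F$ is $\mu$-strongly convex.

**A.4.** There is $v>0$ such that $\operatorname{tr}\operatorname{Var}(\nabla f^i(x))\le v^2$ for every $x$.

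The first two are worded differently in [4]. There $s_k=u_k=\eta(1+\eta)^{k-1}$ for $k\ge1$. These values must be rounded to integers, and A.1 covers every way of rounding them. In A.2, the constant $L$ is required in [4] to bound the average of the Lipschitz constants of $\nabla f^1,\dots,\nabla f^{t_k}$ for every $k\ge1$. Since $t_1=1$ there and the $f^i$ are identically distributed, this implies our form of A.2. The functions $f^i$ need not be convex.

### 3.1 Some Definitions

Let

$$r_k=\mathbf E\|x_k-x_*\|,\qquad F_k=\frac1{t_{k+1}}\sum_{i\in T_{k+1}}f^i,\qquad \sigma_k=\frac{v}{\sqrt{t_{k+1}}},\qquad q_k=\frac{t_k-s_k}{t_{k+1}}.$$

Thus $q_k$ is the fraction of the gradients in $y_k$ that were carried over from earlier iterations. By A.1,

$$t_k\sim \frac c\eta(1+\eta)^k,\qquad q_k\to q:=\frac{1-\eta}{1+\eta}. \tag{3.1}$$

We need two standard facts. The first is that a gradient step with $\alpha\le2/(\mu+L)$ contracts:

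$$\|x-\alpha\nabla F(x)-x_*\|\le(1-\alpha\mu)\|x-x_*\|. \tag{3.2}$$

Indeed, A.2 and A.3 imply $(\mu+L)\nabla F(x)^T(x-x_*)\ge\mu L\|x-x_*\|^2+\|\nabla F(x)\|^2$; see [13, Theorem 2.1.12]. To obtain (3.2), square its left side, insert this inequality, and use $\|\nabla F(x)\|\ge\mu\|x-x_*\|$.

The second concerns the noise $g^i=\nabla f^i-\nabla F$, which is $2L$-Lipschitz. It has mean zero at every fixed point, since A.2 and A.4 allow differentiation under the expectation in (1.1). Suppose that each point $z_i$ is determined by the sets $S_0,S_1,\dots$ and the samples $\xi_1,\dots,\xi_{i-1}$. Then the vectors $g^i(z_i)$ are martingale differences, hence orthogonal, with second moments at most $v^2$. For any fixed $I\subseteq T_{k+1}$ it follows that

$$\mathbf E\Big\|\frac1{t_{k+1}}\sum_{i\in I}g^i(z_i)\Big\|\le\frac1{t_{k+1}}\Big(\mathbf E\Big\|\sum_{i\in I}g^i(z_i)\Big\|^2\Big)^{1/2}\le\sigma_k. \tag{3.3}$$

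### 3.2 Linear Convergence of Algorithm 1

Assumptions A.1–A.4 are in force from now on. We cannot take $z_i=x_k$ in (3.3). However, old samples make up little of the table, and recent samples have had little time to move the iterate.

**Lemma 1.** *For every $\varepsilon>0$,*

$$\mathbf E\|\nabla F_k(x_k)-\nabla F(x_k)\|\le\varepsilon r_k+O(\sigma_k).$$

*Proof.* By (3.1) we can fix $N$ so that $h=\max\{k-N,0\}$ satisfies $2Lt_h\le\varepsilon t_{k+1}$ for all $k$. Given $k$, run the algorithm a second time with the same $x_0$ and the same sets $S_j$, but with $F$ in place of $f^i$ for every $i>t_h$. Mark the quantities of this run with a bar. They do not involve the samples $\xi_i$ with $i>t_h$.

Let $d_j=\max_{\ell\le j}\|x_\ell-\bar x_\ell\|$, so that $d_h=0$. For $j\ge h$,

$$y_j-\bar y_j=\frac1{t_{j+1}}\sum_{i\in T_{j+1}}\big[\nabla f^i(\phi_j^i)-\nabla f^i(\bar\phi_j^i)\big]+\frac1{t_{j+1}}\sum_{i\in T_{j+1}\setminus T_h}g^i(\bar\phi_j^i).$$

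The first term has norm at most $Ld_j$, because both runs refresh each index at the same iterations. The second has expected norm at most $\sigma_j\le\sigma_h$, by (3.3). Hence $\mathbf E d_{j+1}\le(1+\alpha L)\mathbf E d_j+\alpha\sigma_h$, and so $\mathbf E d_k\le(1+\alpha L)^N\sigma_h/L=O(\sigma_k)$.

Now put $z_i=x_*$ for $i\le t_h$ and $z_i=\bar x_k$ for $i>t_h$. Moving the argument of each $g^i$ from $x_k$ to $z_i$ gives

$$\|\nabla F_k(x_k)-\nabla F(x_k)\|\le\Big\|\frac1{t_{k+1}}\sum_{i\in T_{k+1}}g^i(z_i)\Big\|+\frac{2Lt_h}{t_{k+1}}\|x_k-x_*\|+2Ld_k .$$

Take expectations and apply (3.3). □

The next lemma is the scalar inequality on which the theorem rests. For $0\le j\le k$ let

$$w_{jk}=q_{j+1}\cdots q_k,\qquad p_{jk}=(1-q_j)\,w_{jk},$$

where $w_{kk}=1$. Note that $p_{jk}\le w_{jk}\le t_{j+1}/t_{k+1}$, and that $p_{j\ell}\,w_{\ell k}=p_{jk}$ for $j\le\ell\le k$.

**Lemma 2.** *If $\alpha\le2/(\mu+L)$, then for every $\varepsilon>0$,*

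$$r_{k+1}\le(1-\alpha\mu+\varepsilon)\,r_k+\alpha^2L^2\sum_{j<k}(k-j)\,p_{jk}\,r_j+O(\sigma_k). \tag{3.4}$$

*Proof.* The fraction of the gradients in $y_k$ that were computed at iteration $j$ or earlier is

$$W_{jk}=\frac{|T_{j+1}\setminus(S_{j+1}\cup\dots\cup S_k)|}{t_{k+1}},\qquad\text{with}\qquad \mathbf EW_{jk}=\frac{t_{j+1}}{t_{k+1}}\prod_{\ell=j+1}^k\Big(1-\frac{s_\ell}{t_\ell}\Big)=w_{jk}.$$

The fraction computed exactly at iteration $j$ is $P_{jk}=W_{jk}-W_{j-1,k}$, where $W_{-1,k}=0$, and its mean is $p_{jk}$. Since $\|x_k-x_j\|\le\alpha\sum_{j\le\ell<k}\|y_\ell\|$, Assumption A.2 gives

$$\|y_k-\nabla F_k(x_k)\|\le\alpha L\sum_{\ell<k}W_{\ell k}\|y_\ell\|.$$

Comparing each stored gradient with its value at $x_*$ gives

$$\|y_\ell\|\le\|\nabla F_\ell(x_*)\|+L\sum_{j\le\ell}P_{j\ell}\|x_j-x_*\|.$$

In both sums, the two factors of each term are independent: $W_{\ell k}$ depends only on $S_{\ell+1},\dots,S_k$, which do not affect $y_\ell$, and $P_{j\ell}$ depends only on $S_j,\dots,S_\ell$, which do not affect $x_j$. Also $\mathbf E\|\nabla F_\ell(x_*)\|\le\sigma_\ell$ by (3.3). Therefore

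$$\mathbf E\|y_k-\nabla F_k(x_k)\|\le\alpha L\sum_{\ell<k}w_{\ell k}\Big(\sigma_\ell+L\sum_{j\le\ell}p_{j\ell}\,r_j\Big)=\alpha L^2\sum_{j<k}(k-j)\,p_{jk}\,r_j+O(\sigma_k), \tag{3.5}$$

because $\sum_{\ell<k}w_{\ell k}\sigma_\ell\le v\sum_{\ell<k}\sqrt{t_{\ell+1}}/t_{k+1}=O(\sigma_k)$ by (3.1).

By (3.2), $r_{k+1}\le(1-\alpha\mu)r_k+\alpha\mathbf E\|y_k-\nabla F(x_k)\|$. Bound the last term using (3.5) and Lemma 1, with $\varepsilon/\alpha$ in place of $\varepsilon$. □

**Theorem 3.** *Let Assumptions A.1–A.4 hold, and let*

$$\alpha\le\frac2{\mu+L},\qquad \alpha<\frac{2\eta}{1-\eta}\,\frac{\mu}{L^2}, \tag{3.6}$$

*as is the case for every steplength (1.2). Then the iterates of Algorithm 1 satisfy $\mathbf E\|x_k-x_*\|=O(\rho^k)$ for some $\rho<1$. One may take any $\rho\in[(1+\eta)^{-1/2},1)$ such that*

$$1-\alpha\mu+\alpha^2L^2\,\frac{q(1-q)\rho}{(\rho-q)^2}<\rho. \tag{3.7}$$

*Proof.* At $\rho=1$, inequality (3.7) is the second condition in (3.6). By continuity it holds for all $\rho$ near $1$. Fix any $\rho$ as in the statement. Then

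$$a_k:=\sum_{m=1}^k m\,p_{k-m,k}\,\rho^{-m}\ \longrightarrow\ \sum_{m\ge1}m(1-q)\Big(\frac q\rho\Big)^m=\frac{q(1-q)\rho}{(\rho-q)^2}$$

by (3.1) and dominated convergence, the $m$-th term being at most $m\rho^{-m}t_{k-m+1}/t_{k+1}=O(m(1+\eta)^{-m/2})$. So there are $\varepsilon>0$ and $k_0$ such that $1-\alpha\mu+\alpha^2L^2a_k+2\varepsilon\le\rho$ for all $k\ge k_0$.

Apply Lemma 2 with this $\varepsilon$. It shows in particular that every $r_k$ is finite. Since $\sigma_k=O(\rho^k)$, we can choose $C$ so large that the last term of (3.4) is at most $\varepsilon C\rho^k$ for all $k$, and $r_j\le C\rho^j$ for $j\le k_0$. If $k\ge k_0$ and $r_j\le C\rho^j$ for all $j\le k$, then

$$r_{k+1}\le\big(1-\alpha\mu+\alpha^2L^2a_k+2\varepsilon\big)\,C\rho^k\le C\rho^{k+1}.$$

The theorem follows by induction. □

This completes the proof of the main result. The remaining two statements relate it to other claims in [4]. The rate obtained in the proof there is the spectral radius $\lambda^M_{\max}$ of

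$$M=\begin{pmatrix}q(1+\alpha L)&q\alpha L&q\alpha\\ \alpha L&1-\alpha\mu&\alpha\\0&0&(1+\eta)^{-1/2}\end{pmatrix}.$$

We check that Theorem 3 includes this rate.

**Corollary 4.** *For the steplength (1.2), we have $\lambda^M_{\max}<1$ and $\mathbf E\|x_k-x_*\|=O\big((\lambda^M_{\max})^k\big)$.*

*Proof.* The leading $2\times2$ block of $M$ has characteristic polynomial

$$\chi(z)=(z-q-q\alpha L)(z-1+\alpha\mu)-q\alpha^2L^2 .$$

It is negative at $q+q\alpha L$ and at $1-\alpha\mu$, while $\chi(1)=\alpha[(1-q)\mu-q\alpha L(\mu+L)]>0$ by (1.2). Its larger root $\lambda$ therefore exceeds the first two points and is less than $1$. The block has positive trace, so $\rho:=\lambda^M_{\max}=\max\{\lambda,(1+\eta)^{-1/2}\}<1$. From $\chi(\rho)\ge0$ and $\alpha L\ge\alpha\mu>1-\rho$ we get

$$\frac{\rho-1+\alpha\mu}{q\alpha^2L^2}\ge\frac1{\rho-q-q\alpha L}>\frac{\rho-q+q\alpha L}{(\rho-q)^2}>\frac{(1-q)\rho}{(\rho-q)^2},$$

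which is (3.7). □

Convexity of $\chi$ also gives $\lambda\le1-\chi(1)/\chi'(1)$, which yields the explicit estimate (3.22) of [4].

The introduction of [4] announces linear convergence of $\mathbf E[F(x_k)]$, which a bound on the first moment of $\|x_k-x_*\|$ does not imply. Our argument gives this as well.

**Remark 5.** *With $\alpha$ and $\rho$ as in Theorem 3, $\mathbf E[F(x_k)]-F^*=O(\rho^{2k})$.*

*Proof.* Repeat the proofs of Lemmas 1 and 2 with the norm $\|X\|_{L^2}=(\mathbf E\|X\|^2)^{1/2}$ in place of $\mathbf E\|X\|$. The bound (3.3) was proved in this norm, and the norm of a product of independent factors is the product of their norms. Since $0\le P_{jk}\le W_{jk}\le t_{j+1}/t_{k+1}$, the terms $O(\sigma_k)$ are bounded as before. The only change in (3.4) is that $(k-j)p_{jk}$ becomes

$$\sum_{\ell=j}^{k-1}\|P_{j\ell}\|_{L^2}\|W_{\ell k}\|_{L^2}\le(k-j)\frac{t_{j+1}}{t_{k+1}}.$$

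The sets $S_\ell$ are independent and each is drawn without replacement, so the events $\{i\notin S_{j+1}\cup\dots\cup S_k\}$, $i\in T_{j+1}$, have nonpositive pairwise covariances. Hence $W_{jk}$ and $P_{jk}$ have variance $O(1/t_{k+1})$. For fixed $m=k-j$, the new coefficient thus has the same limit $m(1-q)q^m$ as the old one, and it obeys the same dominating bound. The proof of Theorem 3 now gives $\|x_k-x_*\|_{L^2}=O(\rho^k)$. Finally, $F(x)-F^*\le\frac L2\|x-x_*\|^2$. □

## 4 Final Remarks

The linear convergence of EGR comes down to the inequality (3.4). A gradient step removes a fraction $\alpha\mu$ of the distance to the solution. The old gradients add back past distances, with total weight tending to $\alpha^2L^2$ times their mean age.

Lemma 1 is needed only because A.3 imposes strong convexity on $F$ alone. If each $f^i$ is $\mu$-strongly convex, as for a convex loss with the regularizer $\frac\mu2\|x\|^2$, then (3.2) applies to the function $F_k(x)-\nabla F_k(x_*)^Tx$ and gives

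$$\mathbf E\|x_k-\alpha\nabla F_k(x_k)-x_*\|\le(1-\alpha\mu)r_k+\alpha\sigma_k .$$

Together with (3.5), this yields (3.4) directly.

We have not tried to optimize the constant $C$. The SAGA version of EGR and the finite-sum case lie outside Theorem 3 of [4] and are not treated here.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[2] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[3] R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134(1):127–155, 2012.

[4] R. H. Byrd, J. Nocedal, F. Oztoprak, and S. Solntsev. An evolving gradient resampling method for stochastic optimization. Manuscript, January 26, 2016.

[5] H. Daneshmand, A. Lucchi, and T. Hofmann. Starting small – learning with adaptive sample sizes. In *International Conference on Machine Learning*, 2016. arXiv:1603.02839.

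[6] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *Advances in Neural Information Processing Systems*, pages 1646–1654, 2014.

[7] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson. A delayed proximal gradient method with linear convergence rate. In *IEEE International Workshop on Machine Learning for Signal Processing*, pages 1–6, 2014.

[8] M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. arXiv:1104.2373, 2011.

[9] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM Journal on Optimization*, 27(2):1035–1048, 2017. arXiv:1506.02081.

[10] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

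[11] E. Jothimurugesan, A. Tahmasbi, P. B. Gibbons, and S. Tirthapura. Variance-reduced stochastic gradient descent on streaming data. In *Advances in Neural Information Processing Systems*, 2018.

[12] N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. In *Advances in Neural Information Processing Systems*, pages 2663–2671, 2012.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[14] H. Robbins and S. Monro. A stochastic approximation method. *The Annals of Mathematical Statistics*, 22(3):400–407, 1951.

[15] F. Zhu, R. W. Heath Jr., and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
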